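\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Stronger Soft-Covering Lemma and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cuff's stronger soft-covering lemma concerns an i.i.d.\ random codebook, of rate above the mutual information, for a memoryless channel with finite output alphabet. It states that the output is exponentially close to i.i.d.\ in relative entropy, except with doubly-exponentially small probability. We prove it by adding the codewords one at a time and tracking a single exponential moment. The proof needs no typical set, no union bound, and no tail inequality other than Markov's. When both alphabets are finite and the mutual information is positive, the exponents it gives are optimal up to boundary cases. It also applies to continuous alphabets when a R\'enyi divergence of order above one is finite.
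\end{abstract}

\section{Claim}

Fix an input distribution $Q_U$ and a channel $Q_{V|U}$, with output marginal $Q_V$ and memoryless extensions $Q_{U^n}$, $Q_{V^n|U^n}$, and $Q_{V^n}$.

Soft covering, introduced by Wyner \cite{wyner}, is the fact that a random codebook of rate $R>I(U;V)$ can replace $Q_{U^n}$ at the channel input with almost no effect on the output distribution. The expected approximation error is well understood: \cite{han-verdu} treats total variation, \cite{hayashi06} and \cite{hou-kramer} treat unnormalized relative entropy, and \cite{ptm} finds the exact exponent of the latter. Cuff \cite{cuff15} showed that, for finite output alphabets, codebooks that fail to cover are doubly-exponentially rare.

We know of two earlier routes to Cuff's result. The original one \cite{cuff15,gcp} splits the output measure into typical and atypical parts, applies a Chernoff bound to each, takes a union bound over output sequences, and recombines three error terms. The same split is used for total variation in \cite{frey}. The second and shorter route starts from \cite[Theorem~31]{lcv}, where McDiarmid's inequality shows that total variation concentrates about its mean. To reach Cuff's result, one must add a soft-covering lemma that bounds this mean, and then a continuity estimate that converts total variation to relative entropy.

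The proof below is a single calculation, about as long as the usual bound on the mean alone. Its ingredients are known. Inequality \eqref{leader} is the ``be the leader'' step of online learning \cite{kalai-vempala}, for logarithmic loss. The use of $(x+y)^s\leq x^s+y^s$ with Jensen's inequality comes from the expected value analysis of Hayashi \cite{hayashi11}. Multiplying conditional exponential moments is the standard martingale method \cite{azuma}. For an empirical distribution, which is the case of a noiseless channel, the exponential moment of relative entropy was bounded by other means in \cite{agrawal} and \cite{guo-richardson}. What we add is the observation that, after \eqref{leader}, Hayashi's estimate needs an average over the newest codeword only. It therefore holds whatever the earlier codewords are, and can be iterated.

Let the codebook ${\cal C}=\{u^n(m)\}_{m=1}^M$ consist of $M=\lfloor 2^{nR}\rfloor$ independent draws from $Q_{U^n}$. It induces the output distribution
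\begin{align}
P_{V^n|{\cal C}} &= \frac1M\sum_{m=1}^M Q_{V^n|U^n=u^n(m)}.
\end{align}
Write $d(\cdot,\cdot)$ for relative entropy in nats, while $R$ and $I(U;V)$ are in bits.\footnote{Rounding $M$ up, or measuring $d$ in bits, changes only constant factors in the last paragraph of the proof.} For $(U,V)\sim Q_{U,V}$ and $s>0$, let
\begin{align}
L &\triangleq \frac{Q_{V|U}(V|U)}{Q_V(V)}, &
d_{1+s} &\triangleq \frac1s\log_2 \mathbf{E}\,L^s .
\end{align}
Thus $d_{1+s}$ is the R\'enyi divergence of order $1+s$ between $Q_{U,V}$ and $Q_UQ_V$. By Jensen's inequality it is nondecreasing in $s$ and at least $I(U;V)$.

\begin{lemma}[Cuff \cite{cuff15}]
\label{main}
Let $Q_U$ and $Q_{V|U}$ be arbitrary, subject to $V$ having finite support ${\cal V}$, and let $R>I(U;V)$. Then there are $\gamma_1,\gamma_2>0$ such that, for all sufficiently large $n$,
\begin{align}
\mathbf{P}\left(d(P_{V^n|{\cal C}},Q_{V^n})>e^{-\gamma_1 n}\right) &\leq e^{-e^{\gamma_2 n}}. \label{claim}
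\end{align}
\end{lemma}

\begin{proof}
Fix $s\in(0,1)$. Abbreviate $Q=Q_{V^n}$ and $W_m=Q_{V^n|U^n=u^n(m)}$, and let
\begin{align}
P_m &\triangleq \frac{W_1+\dots+W_m}{m}, & S_m &\triangleq m\,d(P_m,Q),
\end{align}
with $P_0=0$ and $S_0=0$. Then $P_M=P_{V^n|{\cal C}}$. Unmarked sums run over ${\cal V}^n$, with $0\ln 0=0$. The $W_m$ are independent, and because the input and the channel are memoryless,
\begin{align}
\mathbf{E}\,W_m &= Q, &
\mathbf{E}\sum W_m\Big(\frac{W_m}{Q}\Big)^{s} &= 2^{nsd_{1+s}} \triangleq A. \label{means}
\end{align}

Since $mP_m=(m-1)P_{m-1}+W_m$, we have
\begin{align}
S_m &= (m-1)\sum P_{m-1}\ln\frac{P_m}{Q}+\sum W_m\ln\frac{P_m}{Q} \nonumber\\
&\leq S_{m-1}+\sum W_m\ln\frac{P_m}{Q}. \label{leader}
\end{align}
Indeed, the gap is zero for $m=1$ and is $(m-1)\,d(P_{m-1},P_m)\geq0$ for $m\geq2$.

Exponentiate \eqref{leader} and apply Jensen's inequality under $W_m$. Then use $P_m\leq P_{m-1}+W_m/m$ and $(x+y)^s\leq x^s+y^s$:
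\begin{align}
&e^{s(S_m-S_{m-1})} \leq \sum W_m\Big(\frac{P_m}{Q}\Big)^{s} \nonumber\\
&\qquad\leq \sum W_m\Big(\frac{P_{m-1}}{Q}\Big)^{s}+\frac{1}{m^s}\sum W_m\Big(\frac{W_m}{Q}\Big)^{s}.
\end{align}

Average over the $m$th codeword with the earlier ones held fixed, and denote this average by $\mathbf{E}_m$. By \eqref{means} and the concavity of $x^s$,
\begin{align}
\mathbf{E}_m\, e^{s(S_m-S_{m-1})} &\leq \sum Q\Big(\frac{P_{m-1}}{Q}\Big)^{s}+\frac{A}{m^s} \nonumber\\
&\leq 1+\frac{A}{m^s}.
\end{align}
The earlier codewords determine $S_{m-1}$, so these bounds multiply. With $1+x\leq e^x$ and $\sum_{m=1}^M m^{-s}\leq\int_0^M x^{-s}dx$, we get
\begin{align}
\mathbf{E}\,e^{sS_M} &\leq \prod_{m=1}^M\Big(1+\frac{A}{m^s}\Big)\leq\exp\Big(\frac{AM^{1-s}}{1-s}\Big).
\end{align}
Markov's inequality now gives, for every $t>0$,
\begin{align}
\mathbf{P}\big(d(P_M,Q)>t\big) &\leq \exp\Big(-M\Big[st-\frac{AM^{-s}}{1-s}\Big]\Big). \label{tail}
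\end{align}

It remains to choose the constants. As $s\downarrow0$, the variable $(L^s-1)/s$ decreases to $\ln L$, and it is bounded above because $L\leq\max_{v\in{\cal V}}1/Q_V(v)$. Monotone convergence gives $\mathbf{E}L^s=1+s\,\mathbf{E}\ln L+o(s)$, so $d_{1+s}\to I(U;V)$. We can therefore take $s\in(0,1)$ with $d_{1+s}<R$, and then positive $\gamma_1,\gamma_2$ with
\begin{align}
\gamma_1 &< s(R-d_{1+s})\ln2, & \gamma_1+\gamma_2 &< R\ln 2. \label{choice}
\end{align}
Put $t=e^{-\gamma_1n}$. The first condition gives $AM^{-s}=o(t)$, so the square bracket in \eqref{tail} is eventually at least $st/2$. The second gives $Mst/2\geq e^{\gamma_2n}$ for large $n$. This proves \eqref{claim}.
\end{proof}

Note: The bound \eqref{tail} is not asymptotic. It holds for every block-length, every codebook size, and every $s\in(0,1)$, and it depends on the channel and the input only through $A$.

\section{Applications}

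The proof is complete, and nothing below is needed for it. We record what else the same calculation gives.

\subsection{Optimal Exponents}

Keep the assumptions of Lemma~\ref{main}. Optimizing $s$ in \eqref{choice} shows that \eqref{claim} holds, for large $n$, for all positive $\gamma_1,\gamma_2$ with
\begin{align}
\gamma_1 &< \Gamma(R)\ln2, & \gamma_1+\gamma_2 &< R\ln2, \label{region}
\end{align}
where
\begin{align}
\Gamma(R) &\triangleq \sup_{0<s<1}s(R-d_{1+s}).
\end{align}

This includes the exponents of the original proof. As optimized in \cite[Lemma~1]{gcp}, that proof allows $\gamma_2<\delta\ln2$ and $\gamma_1<\gamma_\delta\ln2$, where $0<\delta<R-I(U;V)$ and
\begin{align}
\gamma_\delta &= \sup_{s>0}\frac{s}{1+2s}(R-\delta-d_{1+s}).
\end{align}
Since $s/(1+2s)<\min\{s,1/2\}$ and $d_{1+s}$ is nonnegative and nondecreasing, we have $\gamma_\delta\leq\Gamma(R)$ and $\gamma_\delta+\delta<R$.

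Now suppose that both alphabets are finite and $I(U;V)>0$. We show that if \eqref{claim} holds for all large $n$, then both conditions in \eqref{region} hold with $\leq$ in place of $<$.

For the first, Bastani Parizi, Telatar, and Merhav \cite[Theorem~4]{ptm} prove under these assumptions that
\begin{align}
-\frac1n\log_2\mathbf{E}\,d(P_{V^n|{\cal C}},Q_{V^n}) &\to \Gamma(R).
\end{align}
The relative entropy is at most $n\ln\max_{v\in{\cal V}}1/Q_V(v)$, so \eqref{claim} makes its mean $O(e^{-\gamma_1n})$. Hence $\gamma_1\leq\Gamma(R)\ln2$. In particular $\gamma_1<R\ln2$, because $\Gamma(R)\leq R-I(U;V)$.

For the second, choose $v$ such that $Q_{V|U}(v|U)$ has variance $\sigma^2>0$. Let $Z$ be the probability under $P_{V^n|{\cal C}}$ that the first output symbol is $v$, minus $Q_V(v)$. Pinsker's inequality gives $d(P_{V^n|{\cal C}},Q_{V^n})\geq2Z^2$. Also, $Z$ is an average of $M$ bounded i.i.d.\ variables with mean zero and variance $\sigma^2$, whose law does not depend on $n$. For such averages, the moderate deviations theorem \cite[Theorem~3.7.1]{dembo-zeitouni} states that
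\begin{align}
\ln\mathbf{P}\big(Z\geq\sqrt t\,\big) &= -(1+o(1))\frac{Mt}{2\sigma^2}
\end{align}
when $t\to0$ and $Mt\to\infty$. This applies to $t=e^{-\gamma_1n}$, so the left side of \eqref{claim} is eventually at least $e^{-Mt/\sigma^2}$. Hence $\gamma_1+\gamma_2\leq R\ln2$.

\subsection{Continuous Alphabets}

Let the alphabets be standard Borel spaces, with $Q_{U,V}\ll Q_UQ_V$, and let $L$ be the corresponding density evaluated at $(U,V)$. Lemma~\ref{main} remains true if finite support is replaced by the assumption that $d_{1+s_0}<\infty$ for some $s_0\in(0,1)$. The total variation version was proved under this assumption in \cite[Theorem~2]{frey}.

To see this, take $s\leq s_0$ in the proof, and read sums as integrals and ratios as densities. Two points need checking. First, $A<\infty$ implies that $dW_m/dQ$, and hence $dP_m/dQ$, almost surely has a finite moment of order $1+s$ under $Q$. Thus $\ln(dP_m/dQ)$ is integrable under $P_m$. It is then integrable under $W_m$ and $(m-1)P_{m-1}$, which are both at most $mP_m$, and this justifies \eqref{leader}. Second, in the limit $s\downarrow0$, the integrable variable $(L^{s_0}-1)/s_0$ serves as the upper bound. The other steps are unchanged.

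For example, a jointly Gaussian pair with correlation $\rho\in(-1,1)$ has $\mathbf{E}L^s=(1-\rho^2)^{-s/2}(1-s^2\rho^2)^{-1/2}$, which is finite for every $s\in(0,1)$.

\subsection{Semantic Security}

Both refinements pass directly into the secrecy argument of \cite{cuff15,gcp}. Let $Q_{V|U}$ be the channel to an eavesdropper, with finite output support or with the moment assumption above. Give each of at most $2^{nR'}$ messages, for any fixed $R'$, its own random codebook of rate $R>I(U;V)$. The encoder sends a uniformly chosen word from the codebook of the message.

Take any positive $\gamma_1,\gamma_2$ satisfying \eqref{region}. Outside an event of probability at most $2^{nR'}e^{-e^{\gamma_2n}}$, for large $n$, every one of these codebooks has relative entropy at most $e^{-\gamma_1n}$. The mutual information between the message and $V^n$ is at most the average of these relative entropies under the message distribution. It is therefore at most $e^{-\gamma_1n}$ nats for all message distributions at once.

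\end{document}
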